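# A Finite Basis for Safety Control of Generic Strongly Monotone Systems with Fading Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodic control sequences are known to be almost necessary for keeping a monotone system in a lower-set, with a bound on the period that diverges as the disturbance margin vanishes. We remove the margin for a generic class of systems. These have finitely many analytic, strongly coupled modes, fading memory on bounded sets, and additive disturbances in a finite union of boxes. Fix a box in the state space, and exclude a relatively closed null set of mode gains and disturbance bounds. Then one finite list of invariant sets, each a finite union of boxes, decides exactly which closed lower-sets in that box can be kept safe. For a rectangular disturbance set, one finite list of periodic open-loop schedules therefore serves every such specification that feedback can meet from some initial state. The maximal invariant set iteration also terminates for all but finitely many scalings of a safe set within the box. The results cover almost every positive switched linear system in every dimension. Examples show that neither genericity nor coupling can be omitted.

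## I. Introduction

A safety controller must keep the state of a system in a given set against all admissible disturbances. Such a controller exists precisely when the set contains a robust controlled invariant set (RCIS) [3]. In general these sets have no finite description, and the iteration that defines the largest one need not stop.

Sadraddini and Belta [1] found a simple certificate for monotone systems with lower-set constraints and a largest disturbance. An *s-sequence* is a finite control sequence whose worst-case trajectory is safe and ends below its starting point. It can be repeated forever without measurements. They also gave an approximate converse: if a safe feedback exists in dimension $n$, then an s-sequence of length $O(\varepsilon^{-n})$ exists after the disturbance bound is lowered by $\varepsilon$. This leaves open whether the margin is needed, and whether ever longer schedules are required as the specification tightens.

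We show that the answer to both questions is generically no, for analytic systems with finitely many modes, strong coupling and fading memory. In fact, such a system has only *finitely many minimal invariant lower-sets* in any given box, and each has finitely many corners. This has three consequences. First, s-sequences are exactly necessary, and they can be drawn from one finite list that does not depend on the safe set. Second, a finite list of feedback laws suffices when there are several maximal disturbances. Third, the maximal invariant set is reached in finitely many iterations unless the boundary of the safe set meets a fixed finite set. We obtain no a priori bound on the size of the list, but it is computable for generic linear systems with rational data. The traffic model of [1] does not satisfy our assumptions.

The approximate converse was extended to temporal logic in [2]. Saoud and Arcak [4] developed trajectory-based certificates for wider classes of monotone systems. Finite abstractions for lower-set specifications are studied in [5]–[8], and invariant inner approximations for switched systems in [9]. To our knowledge, no earlier result gives one finite family of certificates that is exact for all lower-sets in a box.

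Generic periodicity has also been studied in dynamics. Moreira [10] proved that, on a surface horseshoe, the least possible supremum of a generic function along an orbit is attained periodically. Related results concern piecewise contractions [11] and zero entropy of optimizing measures [12]. There the objective or the switching rule is part of the data. Here a single exceptional set must serve uncountably many specifications.

The proof borrows several ideas. Unordered invariant sets are a classical theme of monotone dynamics [13]. We use Birkhoff's contraction theorem [14], analytic dependence of dominant directions in the manner of Ruelle [15], and the construction of asymptotic pairs from entropy in [16]. Treating uncountably many invariant objects by transversality and countable approximation follows the approach of Bárány, Simon and Śpiewak [17].

Sec. II fixes notation and Sec. III states the problem. Sec. IV proves the ordering theorem on which the rest depends. Sec. V derives the finite basis and finite termination, Sec. VI treats s-sequences, and Sec. VII gives two case studies.

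## II. Preliminaries

For vectors, $x\preceq y$ means $x_i\le y_i$ for all $i$, and $x\prec y$ means $x_i<y_i$ for all $i$. We write $1_n$ for the vector of ones and $|\cdot|$ for the maximum norm. The letter $C$ denotes constants that may change from line to line.

A *box* is a set $\mathcal R(x)=\{y\in\mathbb R^n_+:y\preceq x\}$, and $\mathcal R(K)=\bigcup_{x\in K}\mathcal R(x)$.

**Definition 1.** A set $\mathcal S\subseteq\mathbb R^n_+$ is a *lower-set* if $\mathcal R(\mathcal S)=\mathcal S$. The *height* of a set is the supremum of the lengths $k$ of chains $x_1\prec\dots\prec x_k$ in it.

Since $\prec$ is an open relation, an upper bound on height passes to closures and Hausdorff limits. For a closed lower-set, $\partial\mathcal S$ denotes its boundary relative to $\mathbb R^n_+$. It consists of the points of $\mathcal S$ that are strictly below no point of $\mathcal S$, so it has height at most one.

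Let $\mathcal A$ be a finite alphabet and let $(\sigma a)_t=a_{t+1}$ on $\mathcal A^{\mathbb Z}$. A *subshift* is a nonempty closed set $X$ with $\sigma X=X$. If $c_N(X)$ counts its words of length $N$, its entropy is $h(X)=\lim_N\frac1N\log c_N(X)$. Every subshift carries a stationary probability measure whose conditional Shannon entropy $H(a_{-1}\mid a_0,a_1,\dots)$ equals $h(X)$ [18].

**Definition 2.** A *fork* of $X$ is a pair $(a,b)\in X^2$ with $a_{-1}\ne b_{-1}$ and $a_t=b_t$ for all $t\ge0$. The number of distinct restrictions of forks to the times $-N\le t<N$ is denoted by $t_N(X)$.

The forks form a compact set, and $t_N(X)\le c_N(X)^3$.

**Lemma 1.** A subshift $X$ is infinite if and only if it has a fork. In that case $\frac1N\log t_N(X)\to3h(X)$.

*Proof.* A finite subshift consists of periodic sequences, so it has no fork. If $X$ has no fork, compactness gives $N$ such that $a_0,\dots,a_{N-1}$ determine $a_{-1}$. Then $c_k(X)\le|\mathcal A|^N$ for all $k$, and $X$ is finite.

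For the limit only the lower bound needs proof, and it is trivial if $h=h(X)=0$. Let $h>0$. Draw a future $(a_t)_{t\ge0}$ from the measure above, and then two pasts independently from its conditional law. Let $V$ be the first $N$ letters of the future, and let $P,P'$ be the last $N$ letters of the pasts. By the chain rule,

$$H(V,P,P')\ge H(V)+H(P,P'\mid\text{future})\ge 3Nh .$$

The pasts differ at time $-1$ with probability $\gamma>0$, since $h>0$. Conditioning on this event gives

$$3Nh\le\log2+\gamma\log t_N(X)+3(1-\gamma)\log c_N(X).$$

Divide by $N$ and let $N\to\infty$. ∎

## III. Problem Statement and Approach

### A. Motivating Application: Positive Switched Systems

The first case study of [1] is $x^+=A_ux+w$ with

$$A_1=\begin{pmatrix}1.5&0.1\\0.2&0.5\end{pmatrix},\qquad A_2=\begin{pmatrix}0.7&0.1\\0.1&1.1\end{pmatrix}.$$

Both modes are unstable, yet a schedule of length seven keeps the state in a prescribed triangle. Other safe sets favor other proportions of the two modes. One might expect a continuous change of the safe set to call for infinitely many schedules, some of them aperiodic. We will see that, within a bounded region, this almost never happens.

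### B. Problem Formulation

We consider systems

$$x^+=f(x,w,u)=s_uF_u(x)+w,\qquad x\in\mathbb R^n_+,\quad u\in\mathcal U,\quad w\in\mathcal W=\bigcup_{j=1}^J\mathcal R(w^j), \tag{1}$$

where $\mathcal U$ is finite. The case $J=1$ is the rectangular disturbance set of [1]. The maps $F_u$ are fixed. The parameter

$$\theta=\big((s_u)_{u\in\mathcal U},w^1,\dots,w^J\big)\in(0,\infty)^d,\qquad d=|\mathcal U|+nJ,$$

ranges over an open set $\Theta$ such that $\theta\in\Theta$ and $0\prec\theta'\preceq\theta$ imply $\theta'\in\Theta$.

Put $\mathcal A=\mathcal U\times\{1,\dots,J\}$ and $g_{u,j}(x)=f(x,w^j,u)$. A *trajectory driven by* letters $(a_t)$ is a sequence in $\mathbb R^n_+$, indexed by an interval of integers, with $x_{t+1}=g_{a_t}(x_t)$. Let $\omega>0$ be the least entry of the vectors $w^j$. Every state with a predecessor satisfies $x_t\succeq\omega1_n$.

**Assumption 1 (strong coupling).** Each $F_u$ maps $\mathbb R^n_+$ into itself, is real analytic on a neighborhood of $\mathbb R^n_+$, and has a nonnegative Jacobian on $\mathbb R^n_+$. For some $\ell$, every product $DF_{u_1}(x_1)\cdots DF_{u_\ell}(x_\ell)$ with $x_i\in\mathbb R^n_+$ has only positive entries.

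This allows sparse networks, such as those with a common strongly connected interaction graph with self-loops.

**Assumption 2 (fading memory).** For every $\theta\in\Theta$ and every box there are $C$ and $\lambda<1$ such that any two trajectories $x_0,\dots,x_k$ and $y_0,\dots,y_k$ in that box, driven by the same letters, satisfy $|x_k-y_k|\le C\lambda^k|x_0-y_0|$.

Only trajectories that remain in the box are constrained, so the individual modes may be unstable.

**Proposition 1.** Under Assumption 1, Assumption 2 holds in each of the following cases.

1. $F_u(rx)\preceq rF_u(x)$ for all $r\ge1$, and $\Theta=(0,\infty)^d$. This includes linear and concave maps.
2. The $F_u$ are nonexpansive in a common norm, and $\Theta$ is given by $s_u<1$ for all $u$.

*Proof.* The second case is immediate. In the first, let the box lie in $\mathcal R(\beta1_n)$ with $\beta>\omega$, and put $\lambda=1-\omega/\beta$. If $x_k\preceq(1+\varepsilon)y_k$, then

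$$x_{k+1}\preceq(1+\varepsilon)y_{k+1}-\varepsilon w^j\preceq(1+\lambda\varepsilon)y_{k+1}.$$

Start at $k=1$ with $\varepsilon=|x_1-y_1|/\omega\le C|x_0-y_0|$. Then exchange $x$ and $y$. ∎

Both assumptions are in force through Sec. VI.

**Definition 3.** A nonempty set $\Omega$ is an *RCIS* if every $x\in\Omega$ has an *admissible* control, that is, a $u$ with $f(x,w,u)\in\Omega$ for all $w\in\mathcal W$. For $J=1$, an *s-sequence* for $\mathcal S$ is a control sequence that drives a trajectory $x_0,\dots,x_p$ in $\mathcal S$ with $p\ge1$ and $x_p\preceq x_0$ [1].

For a lower-set it suffices to test the disturbances $w^j$. Call $\mathcal S$ *feasible* if some initial state and some feedback, possibly with memory, keep the state in $\mathcal S$ forever. The states visited by such a feedback form an RCIS, so $\mathcal S$ is feasible exactly when it contains one.

**Problem 1.** Given a box $\mathcal B$, find finitely many RCISs such that every feasible closed lower-set $\mathcal S\subseteq\mathcal B$ contains one of them.

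Our approach starts from the maximal points of a minimal invariant lower-set. Each has an infinite past in which no two states are strictly ordered. If there are infinitely many such points, their letters produce a fork. Coupling tends to order the two trajectories of a fork, and preventing this imposes one equation on $\theta$. We show that these equations are almost never satisfied all at once.

## IV. Ordering of Trajectories

A subshift $X$ is *bounded at $\theta$* if each $a\in X$ drives a two-sided trajectory in one common box. By Assumption 2 this trajectory is unique. Its state $\pi_\theta(a)$ at time zero depends only on $(a_t)_{t<0}$, and the last $N$ of these letters determine it up to $C\lambda^N$.

### A. The Order Index

Let $x,y$ be bounded trajectories driven by the same letters for $t\ge0$. Then

$$x_{t+1}-y_{t+1}=M_t(x_t-y_t),\qquad M_t=\int_0^1Dg_{a_t}\big(y_t+r(x_t-y_t)\big)\,dr .$$

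By Assumption 1 and compactness, the entries of any product of $\ell$ such matrices lie between two positive constants. In particular, the row sums of $M_t$ are bounded away from zero.

Let $\Delta$ be the simplex of nonnegative row vectors with sum one, and put $\Psi_M(\xi)=\xi M/(\xi M1_n)$. By [14], matrices with entries between two fixed positive constants contract Hilbert's projective metric uniformly. They also map $\Delta$ into a fixed compact part of its relative interior, where that metric is comparable to the norm. Hence a composition of $k$ maps $\Psi_{M_t}$ has Lipschitz constant at most $C\rho^k$ on $\Delta$. Here $C$ and $\rho\in(\lambda,1)$ depend only on $\theta$ and the box.

There is therefore a unique sequence $\xi_t\in\Delta$ with $\xi_t=\Psi_{M_t}(\xi_{t+1})$. Define the *order index*

$$\Phi(x,y)=\xi_0(x_0-y_0)=-\Phi(y,x).$$

Let $r_{k,i}>0$ be the sum of row $i$ of $M_{k-1}\cdots M_0$. Divided by $r_{k,i}$, this row is within $C\rho^k$ of $\xi_0$. Thus

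$$(x_k-y_k)_i=r_{k,i}\big(\Phi(x,y)+O(\rho^k)\big). \tag{2}$$

For a fork $\tau$ of a subshift bounded at $\theta$, let $\Phi_\tau(\theta)$ be the index of its two trajectories.

**Lemma 2.** Fix $\theta$ and a box containing the trajectories below.

1. If $\Phi(x,y)>0$, then $y_t\prec x_t$ for all large $t$. If $y_0\prec x_0$, then $\Phi(x,y)>0$.
2. If $\Phi(x,z)=\Phi(y,z)=0$, then $\Phi(x,y)=0$.
3. If two forks agree at the times $-N\le t<N$, their indices differ by at most $C\rho^N$.

*Proof.* Part 1 follows from (2) and the definition.

In part 2, the matrices $M_t$ of the three pairs differ by $O(\lambda^t)$. Their products over $\ell$ consecutive steps have entries bounded below, so these agree entrywise up to factors $1+O(\lambda^t)$. For $k$ divisible by $\ell$, the numbers $r_{k,i}$ of the three pairs are therefore within a constant factor of each other. By (2), $(x_k-y_k)_i=O(\rho^kr_{k,i})$ for these $k$, which forces $\Phi(x,y)=0$.

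In part 3, corresponding states, and hence the matrices $M_t$, differ by $O(\lambda^N)$ for $0\le t<N$. Replacing the maps $\Psi_{M_t}$ one at a time shows that the two vectors $\xi_0$ differ by at most $C\lambda^N\sum_{t<N}\rho^t+C\rho^N$. ∎

### B. Dependence on the Parameters

**Lemma 3.** Let $X$ be bounded at $\theta_0\in\Theta$. Then $X$ is bounded, in the same box, at every $\theta\in\Theta$ with $\theta\preceq\theta_0$. It is also bounded at every $\theta$ near $\theta_0$. The functions $\Phi_\tau$, for all forks $\tau$ of $X$, extend holomorphically to a common complex neighborhood of $\theta_0$ with a common bound.

*Proof.* For $\theta\preceq\theta_0$, start from the origin at time $-k$. The resulting trajectories increase with $k$ and stay below the trajectory for $\theta_0$. Their limit is a two-sided trajectory.

Next consider, in the Banach space of bounded functions $z:X\to\mathbb C^n$, the equation

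$$z(a)=g^\theta_{a_{-1}}\big(z(\sigma^{-1}a)\big).$$

The $F_u$ have bounded holomorphic extensions near the box, so the right side is holomorphic in $(z,\theta)$ near $(\pi_{\theta_0},\theta_0)$. Let $L$ be its derivative in $z$ at that point. The operator $L^k$ is given by products of $k$ Jacobians along trajectories. Assumption 2, applied in a larger box with $y_0\to x_0$, gives $\|L^k\|\le C\lambda^k$.

Thus $I-L$ is invertible, and the holomorphic implicit function theorem gives a bounded solution for $\theta$ near $\theta_0$. For real $\theta$ this solution is real by uniqueness, and it is positive because $\pi_{\theta_0}\succeq\omega1_n$. So it equals $\pi_\theta$.

The matrices $M_t(\tau,\theta)$ are now holomorphic in $\theta$ and uniformly bounded. Apply the same theorem to

$$\xi(\tau,t)=\Psi_{M_t(\tau,\theta)}\big(\xi(\tau,t+1)\big)$$

among bounded families of complex row vectors with sum one. Near the solution at $\theta_0$ the denominators stay away from zero, and the $k$th power of the derivative at that solution has norm $O(\rho^k)$. For real $\theta$ near $\theta_0$ the resulting solution stays in $\Delta$, so it is the one that defines $\Phi_\tau(\theta)$. ∎

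For $0<\kappa\le1$, call a finite Borel measure on $\mathbb R^d$ a *$\kappa$-measure* if every ball of radius $r$ has mass at most $r^{d-1+\kappa}$. By Frostman's lemma [19, Thm. 8.8], a Borel set that is null for every $\kappa$-measure has Hausdorff dimension at most $d-1+\kappa$.

**Lemma 4.** Let $X$ be bounded at $\bar\theta\in\Theta$, and let $\mathcal I$ be a closed cube in $D=\{\theta:0\prec\theta\prec\bar\theta\}$. For each $\kappa$ there are $C,\alpha>0$ such that

$$\nu\{\theta\in\mathcal I:|\Phi_\tau(\theta)|\le\varepsilon\}\le C\varepsilon^\alpha$$

for all forks $\tau$ of $X$, all $\varepsilon>0$ and all $\kappa$-measures $\nu$.

*Proof.* *Step 1: no index vanishes identically on $D$.* By Lemma 3, all trajectories lie in one box for $\theta\in D$. Let the trajectories $x,y$ of $\tau$ use the letters $(u,j)\ne(u',j')$ at time $-1$.

If $j\ne j'$, let $s_u$ and $w^j$ tend to zero with the other parameters fixed. Then $x_0\to0$, while $y_0\succeq w^{j'}$.

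If $j=j'$, then $u\ne u'$, and we let only $s_u$ tend to zero. Then $x_0\to w^j$, while $y_0\succeq w^j+s_{u'}F_{u'}(\omega1_n)$. The last vector $F_{u'}(\omega 1_n)$ is strictly positive because $DF_{u'}$ has no zero row.

In both cases $x_0\prec y_0$ somewhere in $D$, and $\Phi_\tau\ne0$ there.

*Step 2: the order of vanishing is bounded.* Since $D$ is connected, each $\Phi_\tau$ vanishes to finite order at each point. By Lemma 2(3), Lemma 3 and Montel's theorem, every partial derivative of $\Phi_\tau(\theta)$ is jointly continuous in $(\tau,\theta)$. Compactness gives $k\ge1$ and $c>0$ such that, for every $\tau$ and $\theta\in\mathcal I$, some partial derivative of order at most $k$ has modulus at least $c$. All derivatives of order at most $k+1$ are uniformly bounded on $\mathcal I$.

*Step 3: covering.* Let $G$ be a partial derivative of $\Phi_\tau$ of order less than $k$, and let $0<\varepsilon\le\delta\le1$. We claim that, for each coordinate $l$,

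$$\nu\{\theta\in\mathcal I:|G|\le\varepsilon,\ |\partial_lG|>\delta\}\le C\delta^{-2}\varepsilon^\kappa. \tag{3}$$

Divide $\mathcal I$ into $O(\delta^{-d})$ cubes of side $O(\delta)$ on which $\partial_lG$ varies by at most $\delta/2$. Consider one that meets the set in (3). If two points of the set in this cube differ by at most $\varepsilon$ in the other coordinates, they differ by $O(\varepsilon/\delta)$ in coordinate $l$. This part of the set is thus covered by $O((\delta/\varepsilon)^{d-1}\delta^{-1})$ cubes of side $\varepsilon$. In total $O(\delta^{-2}\varepsilon^{1-d})$ such cubes suffice, which gives (3).

Put $\varepsilon_0=\varepsilon$ and $\varepsilon_{i+1}=\varepsilon_i^{\kappa/4}$. We may assume $\varepsilon$ so small that $\varepsilon_k<\min(c,1)$. At a point where $|\Phi_\tau|\le\varepsilon$, there is a least $i<k$ such that some derivative of order $i+1$ exceeds $\varepsilon_{i+1}$ in modulus. The point then lies in one of boundedly many sets of the form (3), with thresholds $\varepsilon_i$ and $\varepsilon_{i+1}$. Each has measure at most $C\varepsilon_i^{\kappa/2}$, so $\alpha=(\kappa/2)(\kappa/4)^k$ works. ∎

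### C. Generic Ordering

**Definition 4.** A parameter $\theta\in\Theta$ is *regular* if every infinite subshift bounded at $\theta$ has a fork $\tau$ with $\Phi_\tau(\theta)\ne0$.

There may be far too many forks for a union bound over all of them. The next proof compares the forks of a subshift with those of a slightly larger subshift from a countable family.

**Theorem 1.** The parameters that are not regular form a set of Hausdorff dimension at most $d-1$.

*Proof.* Take a rational $\bar\theta\in\Theta$ and a box with an integer corner. Let $X$ consist of all sequences that drive a two-sided trajectory in this box at $\bar\theta$. Take a closed rational cube $\mathcal I\subset\{0\prec\theta\prec\bar\theta\}$. There are countably many such pairs $(X,\mathcal I)$. By Lemma 3, whenever a subshift $X'$ is bounded at $\theta$, one of the pairs has $X'\subseteq X$ and $\theta\in\mathcal I$. It therefore suffices to fix a pair and treat subshifts of $X$. Fix also $\kappa$, and take $\alpha$ from Lemma 4.

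Consider the countably many infinite subshifts $Y$ obtained from $X$ by forbidding finitely many words. For each $Y$ and $N$, choose one representative fork of $Y$ for each of the $t_N(Y)$ restrictions. For rational $r\in(0,1)$, let $Z_N(\theta)$ count the representatives with $|\Phi_\tau(\theta)|\le r^N$, and put $\eta=\frac\alpha2\log\frac1r$. For every $\kappa$-measure $\nu$, Lemma 4 gives

$$\int_{\mathcal I}Z_N\,d\nu\le C\,c_N(Y)^3e^{-2\eta N}.$$

By Markov's inequality and the Borel–Cantelli lemma, the Borel set

$$E(Y,r)=\big\{\theta\in\mathcal I:Z_N(\theta)\ge e^{(3h(Y)-\eta)N}\text{ for infinitely many }N\big\}$$

is $\nu$-null. The union of these countably many sets has dimension at most $d-1+\kappa$.

Now let $\theta\in\mathcal I$, and suppose that every fork of an infinite subshift $X'\subseteq X$ has index zero at $\theta$. Choose a rational $r\in(\rho,1)$, with $\rho$ from Lemma 2. Obtain $Y$ from $X$ by forbidding the words of length $k$ that do not occur in $X'$. Then $X'\subseteq Y$ and $h(Y)\le\frac1k\log c_k(X')$. Since $\eta$ does not depend on $Y$, we can choose $k$ so that $3h(Y)-\eta<3h(X')$.

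Each restriction of a fork of $X'$ has a representative in $Y$. By Lemma 2(3), the index of this representative has modulus at most $C\rho^N\le r^N$ for large $N$. Lemma 1 now gives

$$Z_N(\theta)\ge t_N(X')=e^{3h(X')N+o(N)},$$

so $\theta\in E(Y,r)$. Since $\kappa$ was arbitrary, the theorem follows. ∎

**Lemma 5.** If $\theta$ is regular and $X$ is an infinite subshift bounded at $\theta$, then $\pi_\theta(X)$ has infinite height.

*Proof.* A nested family of infinite subshifts has a common fork, by compactness. By Zorn's lemma we may thus assume that all proper subshifts of $X$ are finite. Regularity and Lemma 2(1) give a fork $(a,b)$ whose trajectories satisfy $x_t\prec y_t$ for all large $t$. The limit points of $\sigma^ta$ as $t\to+\infty$ form a subshift, which is either $X$ or finite.

Suppose it is $X$. Every nonempty open $V\subseteq X$ then contains both $\sigma^ta$ and $\sigma^tb$ for arbitrarily large $t$. By continuity, $V$ contains nonempty open sets $V_1,V_2$ with all of $\pi_\theta(V_1)$ strictly below all of $\pi_\theta(V_2)$. Repeating this inside $V_1$ and $V_2$ gives chains of length $2^k$ for every $k$.

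Suppose it is finite. Choose $L$ so that its elements are distinguished by their letters at times $0,\dots,L-1$. For large $t$, the sequence $\sigma^ta$ agrees with one of them at times $0,\dots,L$, and successive such elements are shifts of each other. So $a$ eventually agrees with a periodic sequence of $X$. Let $z$ be the periodic trajectory of that sequence.

After a shift of time, parts 1 and 2 of Lemma 2 show that one of $x,y$ stays strictly below $z$ or strictly above $z$ for all large $t$. Sampled once per period, it converges to a point of $z$ strictly from one side. It therefore contains an infinite chain. ∎

## V. Robust Controlled Invariant Sets

Fix a box $\mathcal B$ and an integer $m\ge1$. Only $m=1$ is needed before Theorem 6.

### A. A Finite Test

**Definition 5.** A *witness of order $N$* is a set $\mathcal V$ of words of length $N+1$ together with, for each $v\in\mathcal V$, a trajectory in $\mathcal B$ driven by $v$ with endpoint $x_v$, such that:

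1. the first $N$ letters of each word of $\mathcal V$ are the last $N$ letters of some word of $\mathcal V$, called a predecessor;
2. two words of $\mathcal V$ differ exactly in their first letter;
3. the set $\{x_v\}$ has height at most $m$.

Let $\mathcal G(\mathcal B,m)$ be the set of $\theta\in\Theta$ for which, for some $N\ge1$, there is no witness of order $N$. For such an $N$ put $T=|\mathcal A|^N$.

A compact set $K$ is *backward invariant* if $K\subseteq\bigcup_{a\in\mathcal A}g_a(K)$. Let $P_m$ be the union of all backward invariant subsets of $\mathcal B$ of height at most $m$.

**Theorem 2.** The set $\mathcal G(\mathcal B,m)$ is open and contains every regular parameter. In particular, its complement in $\Theta$ has dimension at most $d-1$ and Lebesgue measure zero. For $\theta\in\mathcal G(\mathcal B,m)$, every backward invariant subset of $\mathcal B$ of height at most $m$ has at most $T$ points, and $P_m$ is finite. The same $T$ works for all nearby parameters.

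*Proof.* For fixed $N$ there are finitely many choices of $\mathcal V$, the trajectories range over a compact set, and the conditions are closed. So having a witness of order $N$ is a closed condition on $\theta$. This proves openness and the last assertion.

Suppose $\theta$ has a witness of every order $N$, with endpoint set $K_N$. If $v'$ is a predecessor of $v$ and $a$ is the last letter of $v$, Assumption 2 gives $|x_v-g_a(x_{v'})|\le C\lambda^N$. Start from the two words in condition 2 and pass repeatedly to predecessors. This gives two sequences in $K_N$, indexed by $t\le N$, that obey the dynamics up to errors $C\lambda^N$. Their letters agree for $0\le t<N$ and differ at $t=-1$.

Along a subsequence, $K_N$ converges to a compact set $K$ of height at most $m$, and the letters and states converge at every time. The sequences that drive two-sided trajectories in $K$ thus form a bounded subshift with a fork. By Lemmas 1 and 5, $\theta$ is not regular.

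Finally, suppose there is no witness of order $N$, and let $K\subseteq\mathcal B$ be backward invariant of height at most $m$. Let $\Lambda$ be the set of letter sequences of trajectories $(x_t)_{t\le0}$ in $K$. Each element of $\Lambda$ determines its endpoint, and every point of $K$ is such an endpoint. Deleting the last letter maps $\Lambda$ into itself.

If two distinct elements of $\Lambda$ shared their last $N$ letters, deletions would produce two that share exactly $N$ final letters. The endings of length $N+1$ of the elements of $\Lambda$ would then form a witness. Hence $|K|\le|\Lambda|\le T$. Iterating deletion on this finite set shows that each element has the form $\cdots ccc\,v$, for words $c,v$ of total length at most $T$. There are only finitely many such sequences, whatever $K$ is, so $P_m$ is finite. ∎

### B. The Finite Basis

Call a compact lower RCIS *minimal* if it contains no other compact lower RCIS.

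**Lemma 6.** Every feasible closed lower-set $\mathcal S\subseteq\mathcal B$ contains a minimal RCIS. Every minimal RCIS equals $\mathcal R(K)$ for a backward invariant set $K$ of height one.

*Proof.* If $\Omega_0\subseteq\mathcal S$ is an RCIS, so is $\mathcal R(\overline{\Omega_0})\subseteq\mathcal S$, by finiteness of $\mathcal U$, continuity and monotonicity. The intersection of a nested family of compact lower RCISs is again one, since at each of its points the admissible controls form nested nonempty finite sets. Zorn's lemma gives a minimal RCIS.

Let $\Omega$ be minimal, and let $K$ be the closure of its set of $\preceq$-maximal points. Then $K$ has height one and $\Omega=\mathcal R(K)$. Define the compact set

$$K'=\{g_{u,j}(x):x\in K,\ u\text{ admissible at }x,\ 1\le j\le J\}\subseteq\Omega .$$

Any $y\in\mathcal R(K')$ lies below some $x\in K$, and a control admissible at $x$ sends $y$ into $\mathcal R(K')$. So $\mathcal R(K')$ is an RCIS, and it equals $\Omega$ by minimality. Every maximal point of $\Omega$ thus belongs to $K'$. Hence $K\subseteq K'$, and $K$ is backward invariant. ∎

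Lemma 6 and Theorem 2 together solve Problem 1.

**Theorem 3 (finite basis).** Under Assumptions 1 and 2, let $\theta$ belong to the open, full-measure set $\mathcal G(\mathcal B,1)$. Then $\mathcal B$ contains only finitely many minimal RCISs $\Omega_1,\dots,\Omega_R$. Each is a union of at most $T$ boxes with corners in $P_1$. A closed lower-set $\mathcal S\subseteq\mathcal B$ is feasible if and only if it contains some $\Omega_i$.

The list is empty if $\mathcal B$ is infeasible. The controller for $\Omega_i$ is a finite table: find a corner above the current state and apply a control admissible at that corner.

**Remark 1.** Let $\varphi$ be any continuous nondecreasing cost. Apply Theorem 3 to the sets $\mathcal B\cap\{\varphi\le c\}$. The least worst-case value of $\sup_t\varphi(x_t)$, over initial states and strategies that remain in $\mathcal B$, is then $\min_i\max_{\Omega_i}\varphi$. So the same list contains an optimal controller for every such cost.

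### C. The Maximal Invariant Set

For a closed lower-set $\mathcal S\subseteq\mathcal B$, put

$$\mathcal S_0=\mathcal S,\qquad \mathcal S_{k+1}=\{x\in\mathcal S:\exists u\ \forall j,\ g_{u,j}(x)\in\mathcal S_k\}. \tag{4}$$

These are decreasing compact lower-sets. Since $\mathcal U$ is finite, their intersection $\Omega$ is the set of all initial states that can be kept in $\mathcal S$.

**Theorem 4.** Let $\theta\in\mathcal G(\mathcal B,1)$. If $\partial\mathcal S$ misses the finite set $P_1$, then $\mathcal S_k=\Omega$ for some finite $k$. In particular, for any compact lower-set $\mathcal S$, the iteration terminates for all but at most $|P_1|$ of the scalings $c\mathcal S\subseteq\mathcal B$, $c>0$.

*Proof.* Suppose $\mathcal S_k\ne\mathcal S_{k+1}$ for all $k$. A point of $\mathcal S_k\setminus\mathcal S_{k+1}$, $k\ge1$, has a control whose successors all lie in $\mathcal S_{k-1}$, and one of these successors lies outside $\mathcal S_k$. So there are trajectories with $x_i\in\mathcal S_{k-i}\setminus\mathcal S_{k-i+1}$ for $0\le i\le k$. Center them at $i=\lfloor k/2\rfloor$ and take a subsequential limit. The limiting states belong to $\Omega$ and are limits of points outside $\Omega$. They form a two-sided trajectory in $\partial\Omega$.

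Let $K$ be the set of endpoints of trajectories $(x_t)_{t\le0}$ in $\partial\Omega$. It is nonempty, compact, backward invariant and of height one. Hence $K\subseteq P_1$, and $K$ misses $\partial\mathcal S$.

For $x\in K$, fix a control $u(x)$ admissible for $\Omega$. Each successor $g_{u(x),j}(x)$ lies in $K$ or in $\Omega\setminus\partial\Omega$. These successors are finitely many. We can thus choose $\delta>0$ such that, in $\mathbb R^n_+$, the $\delta$-neighborhood of $K$ lies in $\mathcal S$ and that of each successor outside $K$ lies in $\Omega$.

Take $x_0\in K$ and $y_0=x_0+\varepsilon1_n$. While $x_t\in K$, drive both states by $(u(x_t),j_t)$ with arbitrary $j_t$. Apply Assumption 2 inductively in a box containing $\mathcal B$ and all $g_a(\mathcal B)$. For small $\varepsilon$ it gives $|y_t-x_t|\le C\varepsilon<\delta$, up to and including the first exit of $x_t$ from $K$. Thus $y_t$ stays in $\mathcal S$, and it lies in $\Omega$ at the exit time if there is one.

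By induction on $k$, all these points $y_t$ belong to every $\mathcal S_k$. Therefore $y_0\in\Omega$, contradicting $x_0\in\partial\Omega$.

For the last assertion, every point of $P_1$ is strictly positive, so it lies on $\partial(c\mathcal S)$ for at most one $c$. ∎

For linear modes and a polytopic safe set, termination makes $\Omega$ a finite union of polytopes.

## VI. Exact Necessity of s-Sequences

**Theorem 5.** Under Assumptions 1 and 2, let $J=1$ and $\theta\in\mathcal G(\mathcal B,1)$. There is a finite list of control sequences, each of length at most $T$, such that a closed lower-set $\mathcal S\subseteq\mathcal B$ is feasible if and only if a member of the list is an s-sequence for $\mathcal S$.

*Proof.* Write $\Omega_i=\mathcal R(K_i)$ as in Lemma 6. The set $K_i$ is backward invariant and has at most $T$ points, so it contains a periodic trajectory of period at most $T$. Put its controls on the list. They form an s-sequence for every $\mathcal S\supseteq\Omega_i$, and Theorem 3 gives necessity. Conversely, an s-sequence yields the RCIS $\bigcup_k\mathcal R(x_k)$ by monotonicity, as in [1]. ∎

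For these systems, the bound $O(\varepsilon^{-n})$ of [1] is replaced by a constant that remains valid at $\varepsilon=0$.

The result extends to specifications with memory. A *monitor* consists of a finite state set $\mathcal Q$, a finite action set $\mathcal E$, a control $u(e)$ for each action, a transition map $\mu:\mathcal Q\times\mathcal E\to\mathcal Q$, and closed lower-sets $\mathcal S_{q,e}\subseteq\mathcal B$, possibly empty. The controller chooses $e_t$, applies $u(e_t)$, and must ensure $x_t\in\mathcal S_{q_t,e_t}$, where $q_{t+1}=\mu(q_t,e_t)$.

This covers dwell-time constraints. It also covers the requirement, studied in [2], that a negation-free bounded-horizon formula over closed lower-set predicates hold at all times. For that purpose the action announces predicates that currently hold, and the monitor stores the recent announcements.

**Theorem 6.** Let $\theta\in\mathcal G(\mathcal B,m)$, and suppose a monitor with at most $m$ states can be satisfied from some initial condition. Then it can be satisfied by keeping $x_t\in\mathcal R(K_{q_t})$, where the sets $K_q\subseteq P_m$ have at most $T$ points in their union. If $J=1$, it can be satisfied from a suitable initial condition by a periodic open-loop sequence of period at most $mT$.

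*Proof.* Consider families $(\Omega_q)$ of compact lower-sets, not all empty. Call $e$ admissible at $(q,x)$ if $x\in\mathcal S_{q,e}$ and $g_{u(e),j}(x)\in\Omega_{\mu(q,e)}$ for all $j$. Call the family invariant if there is an admissible action whenever $x\in\Omega_q$. As in Lemma 6, a successful strategy gives an invariant family, and Zorn's lemma gives a minimal one because $\mathcal Q$ and $\mathcal E$ are finite.

Let $K_q$ be the closure of the set of maximal points of $\Omega_q$. Let $K_q'$ consist of the points $g_{u(e),j}(x)$ with $x\in K_p$, $e$ admissible at $(p,x)$, and $\mu(p,e)=q$. By monotonicity, $(\mathcal R(K_q'))$ is an invariant family contained in $(\Omega_q)$. Minimality gives $K_q\subseteq K_q'$.

The union of the $K_q$ is thus backward invariant. Its height is at most $m$, since a chain meets each $K_q$ at most once. Theorem 2 gives the first assertion. If $J=1$, each of the at most $mT$ pairs $(q,x)$ with $x\in K_q$ is reached from such a pair by an admissible action. Following predecessors gives the required cycle. ∎

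**Corollary 1.** Fix $n$, $\mathcal U$, $J$, $\mathcal B$ and $m$. The conclusions of Theorems 3–6 hold for $x^+=A_ux+w$ on an open set of full measure in the space of entrywise positive data $(A_u,w^j)$. For rational data in this set and rational $\mathcal B$, the basis of Theorem 3 is computable.

*Proof.* Both assumptions hold by positivity and Proposition 1. As in Theorem 2, the data with witnesses of every order form a relatively closed set $E$. For each fixed $(A_u)$, Theorem 2 gives $(s_uA_u,w^j)\notin E$ for almost every $(s_u,w^j)$. By Fubini's theorem, some invertible rescaling of $E$ is null, so $E$ is null. A witness for height one is also a witness for height $m$, so all four theorems apply outside $E$.

For rational data, existence of a witness of order $N$ is a finite Boolean combination of linear feasibility problems. Try $N=1,2,\dots$ until there is none. For all words $c,v$ of total length at most $T$, compute the periodic trajectory of $c$ in $\mathcal B$, if it exists, and apply $v$. The resulting points in $\mathcal B$ include $P_1$. Among the sets $\mathcal R(K)$ generated by subsets of these points, keep the inclusion-minimal RCISs. ∎

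## VII. Case Studies

Both examples have $n=2$, two linear modes $F_u(x)=A_ux$, and $J=1$. They use two observations.

First, consider the scalar recursion $z^+=r_uz+b$, with $b>0$ and two rates $0<r<r'$ such that $r+r'<1$. Its bounded two-sided trajectories lie in $[b/(1-r),b/(1-r')]$, and $r/(1-r')<r'/(1-r)$. So on these trajectories every state produced by the smaller rate is strictly below every state produced by the larger one.

Second, suppose the full shift is bounded and different pasts always give $\preceq$-incomparable states. Let $X$ be a subshift without periodic sequences, for example a Sturmian subshift. Then $\mathcal S=\mathcal R(\pi_\theta(X))$ is an RCIS, but it has no s-sequence. Indeed, repeating an s-sequence makes the states decrease from period to period, so they converge to a periodic trajectory in $\mathcal S$. A point of that trajectory lies below a point of $\pi_\theta(X)$ and hence has the same past. Then $X$ would contain a periodic sequence.

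### A. Case Study 1: The Exceptional Set

Take the column-stochastic matrices

$$A_1=\frac15\begin{pmatrix}4&3\\1&2\end{pmatrix},\qquad A_2=\frac15\begin{pmatrix}2&1\\3&4\end{pmatrix},$$

with $\Theta$ given by $s_1+s_2<1$. Both assumptions hold. The coordinate sum obeys $z^+=s_uz+b$, where $b$ is the coordinate sum of $w^1$. Moreover $\xi_t=(\frac12,\frac12)$, so the order index is half the difference of the coordinate sums.

If $s_1\ne s_2$, the first observation shows that every fork has nonzero index. The parameter is regular.

If $s_1=s_2=s$, all bounded two-sided trajectories lie on the line $z=b/(1-s)$. On this line the first coordinate evolves by two affine maps with the same slope $s/5<1/2$ and different offsets. Different pasts give different points of the line, and these are incomparable. The second observation gives a feasible safe set with no s-sequence.

The nonregular parameters are therefore exactly those with $s_1=s_2$. Genericity cannot be omitted, and the bound $d-1$ in Theorem 1 is attained.

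### B. Case Study 2: An Uncoupled System

Take $A_1=\operatorname{diag}(1,3)$, $A_2=\operatorname{diag}(3,1)$, gains $s_1,s_2\in(0.1,0.2)$, and any $w^1\succ0$. The system is monotone, analytic and contracting, but not coupled.

By the first observation, mode 1 produces a strictly smaller first coordinate and a strictly larger second coordinate than mode 2. Later common controls preserve both inequalities, so different pasts give incomparable states. For every parameter in this open set, some feasible safe set thus has no s-sequence. Hence the coupling condition in Assumption 1 cannot simply be dropped.
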